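# Recovering Word Order from Bag-of-Words Region Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bag-of-words convolution layer discards the order of the words in each text region, and average-pooling then discards the order of the regions. We determine how much of a random document survives both operations. Let $n$ be the document length, $p$ the region size, and $q$ the vocabulary size. As $q\to\infty$, the threshold for exact recovery up to reversal is $n\asymp q^{\min\{(p-1)/2,\,6\}}$. Thus bags have the same threshold as ordered regions up to region size 13, and larger regions never raise it. For a large fixed vocabulary, approximate recovery has a transition at $n=p^{(q-1)/2+o(1)}$. Below it, the ambiguous fraction of the document is $\Theta(q^{-6})$. Above it, no estimator does asymptotically better than guessing.

## 1 Introduction

Convolutional neural networks (CNNs) for text categorization map each small region of a document to a vector and pool these vectors into features. The one-hot CNN of Johnson and Zhang [6, 7] has two variants: *seq-CNN* reads a region as a sequence, and *bow-CNN* reads it as a bag of words. The bag needs fewer parameters and so permits larger regions. It is the main input to the region embeddings that [7] learns from unlabeled data, and its stated price is the word order inside the region.

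The analysis of representation power in [7] concerns one region at a time. Regions overlap, however, and the difference of two neighboring bags shows which word entered and which word left. Pooling hides which bags were neighbors, but one can try to fit them together again. This raises two questions. **Q1.** Up to what document length does the pooled output of bow-CNN determine the document? **Q2.** Beyond that length, how much of the document is lost?

We answer both for random documents. For Q1, the threshold length is $q^{\min\{(p-1)/2,\,6\}}$, uniformly in the region size $p$. The first exponent is the classical one for ordered regions. The second comes from a pattern of eight words, and we show that no cheaper obstruction exists. The positive result needs no independence: it holds for any language model whose next-word probabilities are at most $1/q$.

For Q2, we fix a large vocabulary and let the document grow. All but an $O(q^{-6})$ fraction of the words can be put in their exact positions, almost up to the length at which the number of regions exceeds the number of typical bags.

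### 1.1 Preliminary: bow-CNN with average-pooling

Let $V$ be a vocabulary of $q\ge2$ words, identified with their one-hot vectors. A document is $x=x_1\cdots x_n\in V^n$, padded by $x_t=0$ for $t\notin[1,n]$. We assume $p\ge2$ and $n\ge3p$. With stride 1, the region vectors are the count vectors
$$r_t(x)=x_{t-p+1}+\dots+x_t ,$$
which are nonzero for $1\le t<n+p$. Convolution followed by average-pooling gives
$$\Phi(x)=\frac1{n+p-1}\sum_{t=1}^{n+p-1}\big(\mathbf W r_t(x)+\mathbf b\big)_+ .\tag{1}$$
We call the multiset of these region vectors the *profile* of $x$. The profile determines $\Phi(x)$. Conversely, there is a layer of polynomial width for which $\Phi(x)$ determines the profile (Appendix C). The profile is therefore exactly what this architecture can retain.

## 2 Word order in pooled region embeddings

A document $x$ and its reversal $\bar x$ have the same profile, so the direction of reading is always lost.

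**Definition 1.** For $x,y\in V^n$, write $y\sim x$ if their profiles are equal. The *ambiguity* of $x$ is
$$A(x)=\max_{y\sim x}\ \min\{d_H(y,x),\,d_H(\bar y,x)\},$$
where $d_H$ is the Hamming distance. We call $x$ *recoverable* if $A(x)=0$.

Recovery from ordered regions is the problem of sequencing by hybridization [2, 4], a basic case of shotgun assembly [9]. Its threshold is $n\asymp q^{(p-1)/2}$. Below this length no $(p-1)$-gram repeats, so the regions chain together uniquely. Above it, the transpositions of Ukkonen [10] appear.

Recovery from bags was studied by Acharya et al. [1], whose input is the bags of *all* substrings. They reconstruct random strings for $q\ge4$, using transience of random walks to tell prefixes from suffixes. We use the same idea at the two ends of the document. Ye and Elishco [11] keep only substrings up to a given length, and construct codes when that length is linear in $n$. Burcsi, Lipták and Smyth [3] view the bags of one length as a walk on a grid, in which an entering word must leave $p$ steps later. They study covering strings, and we adopt their viewpoint for reconstruction. Our arguments also use a local form of the cut points of a random walk, which go back to Erdős and Taylor [5].

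### 2.1 Exact recovery

It helps to write the document in rows of length $p$, so that the word leaving a region sits directly above the word entering it. Then the following change preserves the profile:
$$\begin{matrix}\cdot&a&b&\cdot\\ a&b&b&a\\ \cdot&a&b&\cdot\end{matrix}\qquad\longrightarrow\qquad\begin{matrix}\cdot&a&b&\cdot\\ b&a&a&b\\ \cdot&a&b&\cdot\end{matrix}\tag{2}$$
The pattern imposes six equalities between words, so it appears once $n\gg q^6$, however large the regions are.

Theorem 1 in Appendix A shows that this pattern and the classical transpositions together fix the threshold. The main step looks at the first position where two documents with the same profile differ. Unless many regions are rearranged there, each of the two competing words must occur four times nearby, as $a$ and $b$ do in (2).

### 2.2 Approximate recovery

For fixed $q$, pattern (2) has positive density, and there are only about $p^{(q-1)/2}$ typical bags. Distant regions start to have equal bags when $n$ is about the *square root* of that number. With ordered regions, such coincidences allow long passages to be exchanged.

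Theorem 2 in Appendix B shows that with bags they do not. Two distant regions with the same bag generally release their words in different orders, so a wrong continuation disagrees with the row above. Recovery therefore continues until $n$ is nearly $p^{(q-1)/2}$.

**Comparison with the previous results.** The table summarizes the guarantees. Recovery from bags is always up to reversal.

| input | documents | guarantee |
|---|---|---|
| ordered regions of size $p$ [2, 4] | random | exact, threshold $n\asymp q^{(p-1)/2}$ |
| all $\binom{n+1}2$ bags [1] | random, $q\ge4$ | exact |
| bags of all sizes up to $p$ [11] | codewords | exact, $p$ linear in $n$ |
| the $n+p-1$ bags of bow-CNN (Theorem 1) | random, $q\to\infty$ | exact, threshold $n\asymp q^{\min\{(p-1)/2,6\}}$ |
| the same (Theorem 2) | random, fixed $q\ge q_0$ | ambiguity $\Theta(nq^{-6})$ for $n^{2/(q-1)+\varepsilon}\le p=o(n)$; the exponent $2/(q-1)$ is optimal |

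**Choice of pooling.** Max-pooling already fails when $n\gg q^4$ (Appendix C). For every $p\ge10$ there is thus a range of lengths in which average-pooling determines almost every document up to reversal, while max-pooling determines almost none.

## 3 Conclusion

The order lost inside a bag is largely restored by the overlap of regions. With a large vocabulary and $p\le13$, bow-CNN and seq-CNN have the same recovery threshold. With a fixed vocabulary, bags need regions of polynomial size, where ordered regions need only logarithmic size.

These are asymptotic statements about the information in the features. We have not optimized the constants, and we make no claim about what training extracts. Small vocabularies, and the factor $p^{\varepsilon}$ between the two parts of Theorem 2, remain open.

## Appendix A: Theory of exact recovery

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Intervals consist of integers.

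**Assumption 1.** The random document $x$ satisfies $P(x_t=a\mid x_1,\dots,x_{t-1})\le\gamma$ for all $t\in[1,n]$ and $a\in V$.

A uniform document satisfies this with $\gamma=1/q$.

**Theorem 1.** *Let $\theta=\min\{(p-1)/2,\,6\}$.*

*(a) Under Assumption 1, $P(x\text{ is not recoverable})\le C(\gamma+n\gamma^\theta)$.*

*(b) If $x$ is uniform, $q\to\infty$ and $n/q^\theta\to\infty$, then $P(x\text{ is recoverable})\to0$. Here $p$ may vary with $q$.*

We first introduce some terms. Put $m=\min\{p,13\}=2\theta+1$ and $r_t=r_t(x)$. For bags $z,z'$, let $|z|$ be the number of words and $z\wedge z'$ the component-wise minimum.

The *times* are $T=[p-1,n+1]$. *Step* $t\in[p,n+1]$ is the edge joining times $t-1$ and $t$. A *chord* is a pair of times $(i,j)$ with $j-i\ge2$ and $|r_i\wedge r_j|\ge p-1$. It has *length* $j-i$ and *covers* the steps in $(i,j]$.

An *itinerary* of a document $y$ is a permutation $\pi$ of $T$ that fixes both ends and satisfies $r_t(y)=r_{\pi(t)}$ on $T$. Neighboring regions of $y$ share $p-1$ words. Hence $\pi(p-1),\dots,\pi(n+1)$ is a path along steps and chords that visits every time exactly once. We call $y$ *pinned* if it has an itinerary and $r_t(y)=r_t$ outside $T$.

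**Proposition 1.** *Let $1\le h<p$, and suppose $r_{k-1}\not\le r_{n+p-k}$ for all $h<k<p$. Then every $y\sim x$, reversed if necessary, has an itinerary and satisfies $r_k(y)=r_k$ and $r_{n+p-k}(y)=r_{n+p-k}$ for $h\le k<p$. If $h=1$, it is pinned.*

*Proof.* For $k<p$, the only regions with $k$ words are those with indices $k$ and $n+p-k$, and reversal exchanges them. Orient $y$ so that the claim holds for $k=h$. If it holds for $k-1$, then $r_k(y)\ge r_{k-1}$. So $r_k(y)\ne r_{n+p-k}$, and the claim holds for $k$. Matching the bags with $p$ words gives the itinerary. ∎

Define the box $Q_R(t)=\{t+i+jp:\ |i|,|j|\le R\}$. A position $t$ is a *repeat* if $x_t=x_{t'}\ne0$ for some $t'<t$ in $Q_{80}(t)$. Revealing the words in order gives, for distinct positions,
$$P(t_1,\dots,t_k\text{ are all repeats})\le(161^2\gamma)^k.\tag{3}$$
Let $(i,j)$ be a chord of length $k<m$. After cancelling the common positions of its two regions, the words in $(i,j]$ and the words in $(i-p,j-p]$ have at least $k-1$ in common. Therefore
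$$\text{a chord shorter than }m\text{ covers at most one non-repeat.}\tag{4}$$

**Proposition 2.** *Let $y\ne x$ be pinned, with an itinerary $\pi$ that uses only chords shorter than $m$. Let $t_0$ be the first position where $x$ and $y$ differ. Then $Q_{40}(t_0)$ contains at least $\theta$ repeats.*

*Proof.* Extend $\pi$ by the identity outside $T$. Call $t$ an *anchor* if $\pi(t)=t$ and $\pi$ permutes the integers below $t$.

*Case 1: $Q_{36}(t_0)$ contains $m$ consecutive non-anchors.* Let $t$ be one of the $m-1$ steps between them. The path crosses between $\{<t\}$ and $\{\ge t\}$ an odd number of times. If it crosses at least three times, it uses two distinct chords covering $t$. If it crosses once, it does so from $\pi(t-1)$ to $\pi(t)$. Since neither $t-1$ nor $t$ is an anchor, we then have $\pi(t-1)\le t-2$ and $\pi(t)\ge t+1$. In both situations, the used chords covering $t$ together cover an interval of at least three steps.

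By (4), if $t$ is a non-repeat, it lies in an interval of three positions whose other two are repeats. Assign those two to $t$. A repeat can be assigned only to the nearest non-repeat on its left or on its right. So if $k$ of the $m-1$ steps are non-repeats, $Q_{38}(t_0)$ contains at least $\max\{k,m-1-k\}\ge\theta$ repeats.

*Case 2: any $m$ consecutive integers in $Q_{36}(t_0)$ include an anchor.* Fix $a\in\{x_{t_0},y_{t_0}\}$. We show that $x$ has four occurrences of $a$ in $Q_{36}(t_0)$. The last three are repeats, so the two choices of $a$ give $6\ge\theta$ repeats.

Let $\delta_t$ be the number of occurrences of $a$ in $x$ up to position $t$, minus the same number for $y$. Then $\delta_t=0$ for $t<t_0$, and $\delta_{t_0}\ne0$. The sequence $\delta$ moves by at most one, and rises only where $x_t=a$. Moreover,
$$r_t[a]-r_t(y)[a]=\delta_t-\delta_{t-p}.$$
At an anchor $e$ the left side vanishes, and so does its sum over $t\le e$. Hence
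$$\delta_e=\delta_{e-p},\qquad \sum_{e-p<t\le e}\delta_t=0.\tag{5}$$
Between two anchors, the sequences $r_t[a]$ and $r_t(y)[a]$ are rearrangements of each other. Hence
$$\text{if both are nondecreasing there, or both nonincreasing, then }\delta_t=\delta_{t-p}\text{ there.}\tag{6}$$
By (5), $t_0$ is not an anchor. Let $u<t_0<v$ be the nearest anchors, so that $v-u\le m\le p$.

*One occurrence in $(u-p,v-p]$.* These positions are at most $u$, so $x$ and $y$ agree on them. If none holds $a$, both sequences are nondecreasing on $[u,v]$. Then (6) gives $\delta_{t_0}=0$, a contradiction.

*Two occurrences in $(u,v]$.* By (5), $\delta_u=\delta_v=0$, and $\delta$ sums to zero on $(u,v]$. Since $\delta_{t_0}\ne0$, it takes both signs there. It must therefore rise from $-1$ to $0$, and also from $0$ to $1$.

*One occurrence after $v$.* Let $u'$ be the last anchor at most $u+p$. Let $v'$ be the first anchor at least $v+p$, and $e$ the first anchor at least $v'-p$. Then $u'\ge v$, $v\le e\le v'$, and $\delta_{u'}=0$ by (5). The set $(v,e]\cup(u',v']$ lies in $Q_{36}(t_0)$. Suppose that $x$ has no $a$ in this set, so that $\delta$ is nonincreasing on $[v,e]$ and on $[u',v']$.

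- If $e\le u'$, then $\delta_e=\delta_{e-p}=0$. So $\delta$ vanishes on $[v,e]$, and $\delta_{v'}=\delta_{v'-p}=0$.
- If $e>u'$, then $\delta\le0$ on $[v,v']$. Since $v'-p\ge v$, the sum in (5) at $v'$ forces $\delta_{v'}=0$.

Thus $\delta$ vanishes on $[u',v']$, and $y$ has no $a$ in $(u',v']$ either. Both sequences are then nonincreasing on $[u',v']$, which contains $t_0+p$. Now (6) gives $\delta_{t_0}=\delta_{t_0+p}=0$, a contradiction. ∎

*Proof of Theorem 1(a).* Let $2\le h\le k$, and let $z$ be a bag of at most $k$ words determined by $x_1,\dots,x_{j-h}$. We claim that
$$P\big(|z\wedge(x_{j-k+1}+\dots+x_j)|\ge k-1\big)\le h\,((h+1)\gamma)^{h-1}.\tag{7}$$
Write the sum as $z_1+z_2$, where $z_2$ consists of the last $h$ terms. Then
$$|z\wedge(z_1+z_2)|=|z\wedge z_1|+|(z-z_1)_+\wedge z_2|.$$
The event requires $|z\wedge z_1|\ge k-1-h$, and hence $|(z-z_1)_+|\le h+1$. As $|z_1|\le k-h$, it also requires $h-1$ of the last $h$ positions to hold words of $(z-z_1)_+$. That bag is known before these positions are revealed, which proves (7).

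Take $k=p$ and $h=m$ in (7). A chord of length at least $m$ then exists with probability at most $Cn^2\gamma^{2\theta}$.

Next take $z=r_{k-1}$, $j=n$ and $h=\min\{k,13\}$, and sum over $2\le k<p$. By Proposition 1, every $y\sim x$ is pinned up to reversal, except with probability $C(\gamma+n\gamma^{12})$.

Finally, by (3), some box $Q_{40}(t)$ with $t\in[1,n]$ contains at least $\theta$ repeats with probability at most $Cn\gamma^\theta$.

Outside these three events, Proposition 2 shows that $x$ is recoverable. We may assume $n\gamma^\theta\le1$, so the bound follows. ∎

*Proof of Theorem 1(b).* With probability $1-1/q$ we have $x_1\ne x_n$. It suffices to find $y\sim x$ with $y\ne x$ and $y_1=x_1$. By passing to subsequences, assume either that $p\le12$ is fixed or that $p\ge13$ throughout.

For fixed $p$ we use the transposition of [10]. Take $\Omega(n)$ disjoint blocks of length $p$ in each quarter of $x$. Since $n^2/q^{p-1}\to\infty$, the birthday bound gives, with probability tending to one, blocks in the first and third quarters that begin with the same $(p-1)$-gram $U$. Likewise, blocks in the second and fourth quarters begin with the same $(p-1)$-gram $U'$. The choice of blocks ignores their last words, so the words following the two copies of $U$ differ with probability $1-1/q$. Then
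$$x=S_0\,U\,S_1\,U'\,S_2\,U\,S_3\,U'\,S_4\quad\text{and}\quad y=S_0\,U\,S_3\,U'\,S_2\,U\,S_1\,U'\,S_4$$
are distinct and have the same multiset of ordered regions.

For $p\ge13$, call $t\in[p,n-p-2]$ *active* if, for some $a\ne b$,
$$x_t\cdots x_{t+3}=abba,\qquad x_{t+1-p}x_{t+2-p}=x_{t+1+p}x_{t+2+p}=ab .$$
Then $r_{t+2}-r_t=b-a$ and $r_{t+p+2}-r_{t+p}=a-b$. Replacing $abba$ by $baab$ adds $b-a$ to $r_t$ and $r_{t+p+2}$, adds $a-b$ to $r_{t+2}$ and $r_{t+p}$, and changes no other region. So it exchanges two pairs of bags and preserves the profile.

There are at least $n/4$ candidates $t$, and the eight positions of each meet those of at most 64 candidates. Hence we can fix $\lfloor n/256\rfloor$ candidates with disjoint positions. They are active independently, each with probability $(q-1)q^{-7}$. Since $n/q^6\to\infty$, one is active with probability tending to one. ∎

## Appendix B: Theory of approximate recovery

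**Theorem 2.** *There is an absolute constant $q_0$ with the following property. Fix $q\ge q_0$, let $x$ be uniform, and let $p\to\infty$ and $n/p\to\infty$.*

*(a) If $n\le p^{(q-1)/2-\varepsilon}$ for a fixed $\varepsilon>0$, then eventually*
$$c\,q^{-6}n\le \mathbb E A(x)\le C\,q^{-6}n .$$

*(b) If $n/p^{(q-1)/2}\to\infty$, then every estimator $y$ computed from the profile satisfies*
$$\mathbb E\min\{d_H(y,x),d_H(\bar y,x)\}=(1-1/q+o(1))\,n .$$

Put $d=q-1$. Constants denoted by $K$ may depend on $q$ and $\varepsilon$. Until the proof of (b), assume the hypothesis of (a), with $\varepsilon<1$ and $d\ge36$. Set
$$s=\lceil p^{\varepsilon/(8d)}\rceil,\qquad L=s^5.$$
Both $n$ and $p$ are bounded by fixed powers of $s$, and $L=o(p)$.

A chord is *long* if its length is at least $s$, and *short* otherwise. A *junction* is an endpoint of a long chord. A step $t$ is *rigid* if no short chord covers it and $x_t\ne x_{t-p}$.

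**Basic estimates.** Let $\mu_k$ be the largest probability of any bag of $k$ uniform words. It is nonincreasing in $k$, and Stirling's formula gives
$$\mu_{qh}=\frac{(qh)!}{(h!)^q\,q^{qh}}\le \mathrm e\sqrt{qh}\,(2\pi h)^{-q/2}.$$
Hence $\mu_k\le Kk^{-d/2}$, and $\mu_{k-1}\le \mathrm e\,k^{1/2-q/4}$ for $k>q^2$.

Let $\tau\ge0$ be a stopping time, and $Z$ a set of bags determined by $x_{\le\tau}$. A region $j\in T$ with $j>\tau$ contains at least $\min\{j-\tau,p\}-1$ unrevealed words. Summing over $j$, we get, for $s\le g\le L^3$,
$$P(r_j\in Z\text{ for some time }j\ge\tau+g\mid x_{\le\tau})\le K|Z|\,(g^{1-d/2}+p^{-\varepsilon})\le K|Z|\,g^{1-d/2}.\tag{8}$$
By (8) and reversal symmetry, a given time is a junction with probability $o(1)$.

A pair of times at distance $k\in[13,s)$ is a chord with probability at most $Cq^{-12}$ by (7). This probability is also at most $q^2\mu_{k-1}$. At most $k$ such pairs cover a given step. Use the first bound for $k\le q^2$ and the second for larger $k$. This gives
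$$P(\text{a short chord of length}\ge13\text{ covers step }t)\le Cq^{-8}+\mathrm e\sum_{k>q^2}k^{5/2-q/4}\le Cq^{-6}.\tag{9}$$
Outside this event, (4) shows that
$$\text{step }t\text{ is rigid unless one of }t-1,\ t,\ t+1\text{ is a repeat.}\tag{10}$$
Thus a step is non-rigid with probability at most $C/q$. We choose $q_0$ so that this is at most $1/20$.

**Proposition 3.** *There is $M=M(q,\varepsilon)$ such that the following hold with probability $1-o(1)$.*

1. *In every interval of at least $s^3$ integers, at most a tenth are non-rigid steps.*
2. *For every such interval in $[0,n+1]$ and every map $\phi(t)=h\pm t$ other than the identity, at most a tenth of its elements satisfy $x_{\phi(t)}=x_t$.*
3. *For every bag $z$ with $|z|\le p$, the junctions $t$ with $\|r_t-z\|_1\le4L$ lie in $2M$ intervals of $s$ times each.*
4. *If $I$ has $L+1$ consecutive times and $I,I+p,\dots,I+(M-1)p$ lie in $T$, then one of these translates contains no junction.*

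*Proof.* We use McDiarmid's inequality [8]. If a function of $k$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/(kb^2))$.

Rigidity of step $t$ depends only on the words within distance $s$ of $t$ or of $t-p$. So on an interval of $\ell\ge s^3$ integers, each count in items 1 and 2 depends on $O(\ell)$ words, with $b=O(s)$. The means are at most $\ell/20$ and $\ell/q+3$. Each bound therefore fails with probability at most $\mathrm e^{-cs}$, and only polynomially many intervals and maps matter.

For item 3 we use the following observation. Let $H$ be a set of times such that the event $t\in H$ is determined by $x_{\le t}$. Suppose that, for every $\tau\in T$, the conditional probability given $x_{\le\tau}$ that $H$ meets $[\tau+g,\infty)$ is at most $1/s$. Covering $H$ greedily from the left shows that $M$ intervals of $g$ times suffice, except with probability $s^{-M}$.

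Fix $z$, and call $t\in T$ a *visit* if $\|r_t-z\|_1\le4L+2$. At most $KL^d$ bags qualify. With $g=L^3$, the bound (8) is $KL^{3-d/2}\le1/s$. So there are at most $ML^3$ visits, except with probability $s^{-M}$.

Now let $H$ consist of the later endpoints of long chords whose earlier endpoint is among the first $ML^3$ visits. For each such visit $i$, apply (8) at the stopping time $\max\{i,\tau\}$, with $g=s$ and with $Z$ the bags within distance 2 of $r_i$. The total is at most $KMs^{16-d/2}\le1/s$. So $M$ intervals of $s$ times cover $H$, except with probability $s^{-M}$.

Reversal gives the same statement for earlier endpoints. A junction in item 3 and the other end of its chord are both visits. For large $M$, a union bound over the at most $(p+1)^q$ bags $z$ proves item 3.

For item 4, condition on the words up to the end of one translate. For $j$ in the next translate and $i\le j-s$, the pair $(i,j)$ is a chord with conditional probability at most $K\min\{j-i,p-L\}^{-d/2}$. So the next translate contains the later endpoint of a long chord with conditional probability at most $KLs^{1-d/2}\le1/s$. This event is determined by the words up to the end of that translate. Hence it occurs for at least half of the $M$ translates with probability at most $2^Ms^{-M/2}$. The same holds for earlier endpoints, by reversal. For large $M$, a union bound over $I$ finishes the proof. ∎

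Given an itinerary $\pi$, call step $t$ *aligned* if $\pi(t-1)=t-1$ and $\pi(t)=t$. A nonzero difference of two words determines both words. Therefore
$$\text{if step }t\text{ is rigid and aligned, then }y_t=x_t\text{ and }y_{t-p}=x_{t-p}.\tag{11}$$
The next proposition shows that misalignment cannot accumulate from row to row.

**Proposition 4.** *Suppose that items 1–4 hold. If $y$ has an itinerary $\pi$ and agrees with $x$ on $(s,p)$, then at most $Kn/s$ rigid steps are not aligned.*

*Proof.* **Intervals without junctions.** Let $I\subset T$ be an interval with at least $s^3$ steps and no junction. Let $t<t'$ be successive rigid steps of $I$. The set $[t,t'-1]$ is joined to the other times only by the steps $t$ and $t'$, and it contains neither end of the path. So the path enters by one of these steps, visits the whole set, and leaves by the other.

Chaining these passages gives a sign $\sigma$ and an integer $h$ such that
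$$\pi(h+\sigma(t-1))=t-1,\qquad\pi(h+\sigma t)=t\qquad\text{for every rigid step }t\text{ of }I.\tag{12}$$
In particular, either all rigid steps of $I$ are aligned or none is.

**From one row to the next.** Let $X$ consist of $[1,s]$ and the rigid steps that are not aligned. By (11), every position where $y$ differs from $x$ lies in $X$ or is a non-rigid step. For an interval $J$ of $L$ integers, put $f(J)=|X\cap J|$. We claim that
$$f(J)\le2f(J-p)+Ks^4.\tag{13}$$

Let *move* $t$ be the passage from $\pi(t-1)$ to $\pi(t)$, and consider the moves with $t\in J$. Their bags stay within distance $2L$ of the first one. By item 3, at most $6Ms$ of the times they reach are within distance $s$ of a junction. Delete the moves that touch such a time. The remaining moves form at most $6Ms+1$ intervals, which we call *pieces*. The deleted moves, together with the pieces of fewer than $s^3$ moves, account for at most $Ks^4$ elements of $J$.

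Let $B$ be any other piece, and let $I$ be the smallest interval containing the times it reaches. The moves of $B$ have length less than $s$, so $I$ contains no junction. The interval $I$ has at least $|B|$ steps, and each of its rigid steps is traversed by a move of $B$. Apply (12) to $I$.

Suppose that $(\sigma,h)=(1,0)$. Then the rigid steps of $I$ are aligned and belong to $B$. By item 1, the first and last of them are within $s^3$ of the ends of $I$. Since $B$ is no longer than $I$, at most $2s^3$ elements of $B$ are not steps of $I$. All such pieces together contribute at most $Ks^4$ to $f(J)$.

Suppose instead that $(\sigma,h)\ne(1,0)$. Let $t$ be a rigid step of $I$, traversed by move $t'\in B$.

- If $\sigma=1$, then $t'=h+t$ and $y_{t'-p}=x_{t-p}$.
- If $\sigma=-1$, then $t'=h+1-t$ and $y_{t'-p}=x_t$.

In either case, the equality $y_{t'-p}=x_{t'-p}$ is a coincidence of the kind counted in item 2. By items 1 and 2, $y$ therefore differs from $x$ on at least $0.8|B|$ positions of $B-p$. At most $0.1|B|$ of these are non-rigid steps, so $|X\cap(B-p)|\ge0.7|B|$. These pieces have total length at most $2f(J-p)$, which proves (13).

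**Resetting the count.** Suppose that $J$ is the set of steps of an interval of times with no junction. By (12) and item 1, either $f(J)=0$ or $f(J)\ge0.9L$.

Follow the translates of any $J$ by multiples of $p$, starting to the left of position 1, where $f=0$. At most three translates meet $[1,n+1]$ without consisting entirely of steps. By item 4, we reach a translate with no junction, or the end of the document, within $M+3$ applications of (13). Up to and including that translate,
$$f\le2^{M+3}Ks^4<0.9L.$$
So $f$ returns to zero there, and the argument repeats. Thus $f(J)\le Ks^4=KL/s$ for every $J$, and $|X|\le Kn/s$. ∎

*Proof of Theorem 2(a).* For $k<p$ we have $P(r_{k-1}\le r_{n+p-k})\le q\mu_k$. The sum over $k>s$ is $o(1)$. So, with probability $1-o(1)$, Proposition 1 applies with $h=s$ and items 1–4 hold. The complementary event contributes $o(n)$ to $\mathbb EA(x)$. On the good event, every $y\sim x$, suitably oriented, satisfies Proposition 4.

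Call a position $t$ *typical* if:

- $Q_{31}(t)$ lies in $[p,n]$ and contains no junction;
- no short chord of length at least 13 covers a step in $Q_{30}(t)$;
- $Q_{70}(t)$ contains at most five repeats.

This depends only on $x$. By (3), (8), (9) and $p=o(n)$, the expected number of atypical positions is at most $Cq^{-6}n+o(n)$. By Proposition 4, for each $y$ at most $Kn/s$ of the boxes $Q_{30}(t)$ contain a rigid step that is not aligned. It remains to show that $y_t=x_t$ when $t$ is typical and its box contains no such step.

For large $p$ the boxes are square grids. Consider the boundaries of $Q_\rho(t)$ for $\rho=5,10,\dots,30$. A repeat is on or next to at most one of these six boundaries. So for some $Q=Q_\rho(t)$, no repeat is on or next to the boundary. By (10), its boundary steps are rigid, and hence aligned.

Let $[t_1,t_2]$ be a row of $Q$. It contains no junction, so the argument for (12) shows that $\pi$ permutes this row and fixes $t_1-1$, $t_1$ and $t_2$. The chords used within the row have length at most 12. By (11), $y=x$ on the last row of $Q$ and on the row directly above $Q$.

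Let $y'$ equal $y$ on $Q$ and $x$ elsewhere. Let $\pi'$ equal $\pi$ on $Q$ and the identity elsewhere. The increment $y'_k-y'_{k-p}$ equals that of $y$ for $k\in Q$, and that of $x$ for $k\notin Q$. Induction on $k$ gives $r_k(y')=r_{\pi'(k)}$ for all $k$.

Thus $y'$ is pinned, and its itinerary uses only chords shorter than $m=13$. If $y_t\ne x_t$, Proposition 2 yields six repeats in $Q_{70}(t)$, a contradiction. This proves the upper bound.

For the lower bound, take the $\lfloor n/256\rfloor$ disjoint candidates from the proof of Theorem 1(b). Let $Y$ of them be active, and apply (2) to each active one in turn. The result is a document $y\sim x$ with $d_H(y,x)=4Y\le n/64$. With probability $1-o(1)$ we have $d_H(\bar x,x)\ge n/2$, and then $A(x)\ge4Y$. Finally, $\mathbb EY\ge cq^{-6}n$. ∎

*Proof of Theorem 2(b).* For a bag $z$ with $p$ words, let $P(z)$ be its multinomial probability and $N_z$ its multiplicity in the profile. A nonnegative integer variable with mean $\lambda$ has entropy at most
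$$\ln(1+\lambda)+\lambda\ln(1+1/\lambda)\le2\sqrt\lambda .$$
We have $\mathbb EN_z\le nP(z)$, and the smaller bags depend on at most $2p$ words. So the profile has entropy at most
$$2p\ln q+2\sqrt n\sum_z\sqrt{P(z)} .$$
Put $\omega(z)=(1+\|z-(p/q)\mathbf 1\|_2^2/p)^d$. Then $\sum_zP(z)\omega(z)\le K$ by the moment bounds for binomial variables. Also $\sum_z1/\omega(z)\le Kp^{d/2}$, because the bags lie in a $d$-dimensional lattice. By the Cauchy–Schwarz inequality, the entropy is at most $K(p+\sqrt{np^{d/2}})=o(n)$.

One more bit specifies the better orientation of $y$. Let $\beta$ be the expected fraction of errors after orienting, and let $H_2$ be the binary entropy. Fano's inequality at each position, together with concavity, gives
$$\ln q-o(1)\le H_2(\beta)+\beta\ln(q-1).$$
The right side attains its maximum $\ln q$ only at $\beta=1-1/q$. Hence $\beta\to1-1/q$. ∎

## Appendix C: Representation power of pooling

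We first justify the identification of the features (1) with the profile.

**Proposition 5.** *There is a layer with $O(pn^3\log q)$ neurons such that, for all $x,y\in V^n$, $\Phi(x)=\Phi(y)$ if and only if $x\sim y$.*

*Proof.* Fix $x\not\sim y$, and put $D=16n^2$. Draw $\mathbf w$ uniformly from $[1,D]^q$ and, independently, $\beta$ uniformly from $[0,pD-1]$. The two profiles contain at most $4n$ distinct bags. With probability at least $1/2$, these have distinct values of $\mathbf w^\top z$.

Among the bags whose multiplicities differ, take the one with the largest value. With probability $1/(pD)$, that value is $\beta+1$. The neuron $(\mathbf w^\top z-\beta)_+$ then has different averages on $x$ and $y$.

With $k$ independent neurons, the expected number of inequivalent pairs left unseparated is at most $q^{2n}\mathrm e^{-k/(2pD)}$. This is less than one for $k>4pDn\ln q$. ∎

Max-pooled features depend only on the *set* of region vectors, which admits a cheaper ambiguity.

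**Proposition 6.** *Let $x$ be uniform, $q\to\infty$ and $n/q^4\to\infty$. With probability tending to one, some $y\in V^n\setminus\{x,\bar x\}$ has the same set of region vectors as $x$.*

*Proof.* Suppose that $x_tx_{t+1}=ab$ with $a\ne b$, and that $x_{t-p}x_{t-p+1}=x_{t+p}x_{t+p+1}=aa$. Exchanging $x_t$ and $x_{t+1}$ changes only the regions $t$ and $t+p$. Their old values equal $r_{t-1}$ and $r_{t+p-1}$, and their new values equal $r_{t+1}$ and $r_{t+p+1}$. So the set is unchanged.

The pattern has probability $(q-1)q^{-5}$, and there are $\Omega(n)$ disjoint places for it. Hence it occurs with probability tending to one. As before, $y\ne\bar x$ whenever $x_1\ne x_n$. ∎

## References

[1] J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, and S. Pan. String reconstruction from substring compositions. *SIAM J. Discrete Math.*, 29(3):1340–1371, 2015.

[2] R. Arratia, D. Martin, G. Reinert, and M. S. Waterman. Poisson process approximation for sequence repeats, and sequencing by hybridization. *J. Comput. Biol.*, 3(3):425–463, 1996.

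[3] P. Burcsi, Zs. Lipták, and W. F. Smyth. On the Parikh-de-Bruijn grid. arXiv:1711.06264, 2017.

[4] M. Dyer, A. Frieze, and S. Suen. The probability of unique solutions of sequencing by hybridization. *J. Comput. Biol.*, 1(2):105–110, 1994.

[5] P. Erdős and S. J. Taylor. Some intersection properties of random walk paths. *Acta Math. Acad. Sci. Hungar.*, 11, 1960.

[6] R. Johnson and T. Zhang. Effective use of word order for text categorization with convolutional neural networks. In *NAACL HLT*, 2015.

[7] R. Johnson and T. Zhang. Semi-supervised convolutional neural networks for text categorization via region embedding. In *NIPS*, 2015. arXiv:1504.01255.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[9] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Network Science and Engineering*, 6(2), 2019.

[10] E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoret. Comput. Sci.*, 92(1):191–211, 1992.

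[11] Z. Ye and O. Elishco. Reconstruction of a single string from a part of its composition multiset. arXiv:2208.14963, 2022.
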